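# Error Bounds for Regularized Linear Inverse Problems When the Noise Knows the Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a structured signal $x_0$ be observed through $y=Ax_0+z$, with $A$ an $m\times n$ Gaussian matrix, and be estimated by the square-root lasso with an arbitrary convex regularizer. When $z$ is independent of $A$, the error is governed by the Gaussian squared distance $\delta$ to the scaled subdifferential. We ask how much the noise may know about $A$. We show that it may know all of it, as long as each entry has mean zero given $A$ and the earlier entries. For such noise we prove a non-asymptotic bound whose leading term, $\|z\|\sqrt{\delta/(m-\delta)}$, is the sharp one for independent noise. In particular, one private random sign per measurement makes a jammer who knows $A$ asymptotically no stronger than one who does not. A jammer of fixed energy who sees the rows with one step of delay does not change the law of the error at all. The results follow from a comparison theorem for martingale sums along a random orthonormal basis.

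## I. Introduction

### A. Motivation

A signal $x_0\in\mathbb R^n$ is to be estimated from $y=Ax_0+z\in\mathbb R^m$, where $A$ has i.i.d. $\mathcal N(0,1/m)$ entries. Given a convex $f:\mathbb R^n\to\mathbb R$ and $\lambda\ge0$, let $\hat x$ solve
$$\min_x\ \|y-Ax\|+\frac{\lambda}{\sqrt m}f(x).\tag{1}$$
Put $\delta=\mathbb E\,\mathrm{dist}^2(h,\lambda\partial f(x_0))$, with $h\sim\mathcal N(0,I_n)$. Thrampoulidis, Oymak and Hassibi [1] proved that, for $0<t<\sqrt{m-1}-\sqrt\delta$,
$$\|\hat x-x_0\|\le 2\|z\|\frac{\sqrt\delta+t}{\sqrt{m-1}-\sqrt\delta-t}\tag{2}$$
with probability at least $1-5e^{-t^2/32}$. Their only hypothesis on $z$ is independence from $A$.

Some hypothesis is necessary, because noise designed from $A$ can cause an error of order $\|z\|$ however small $\delta/m$ is [2, Sec. 5.2]. Yet independence fails in ordinary situations. A quantizer adapts its step to earlier readings, a sensor's variance depends on the design, or a jammer learns the measurement vectors already used. Which of these dependencies cost anything?

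### B. Contribution

We show that none of them does, to leading order. It suffices that the entries of $z$ be martingale differences given $A$, with no entry too large. Their conditional laws may depend on the whole matrix and on the earlier entries in any way.

The main step is two-sided and not specific to (1). Every rotation-invariant statistic that is Lipschitz in $z$ takes nearly the value it would take for independent noise of the same norm. The discrepancy is at most the allowed size of a single noise entry, times $O(\sqrt{\log m})$.

### C. Related work

The expression $\sqrt{\delta/(m-\delta)}$ was obtained for (1) in [3], for small Gaussian noise. General precise asymptotics are in [4]. Both works assume independent noise. In [5], [6], $z_i$ may depend on its own row $a_i$ through the single number $a_i^Tx_0$. Heteroscedastic noise is treated in [7] for the $\ell_1$ norm, and i.i.d. dependent pairs $(a_i,z_i)$ in [8], in both cases up to constant factors. We know of no earlier sharp result for general regularizers in which the noise depends on the whole matrix.

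One step of delay is known to neutralize certain adversaries in coding theory [9]. Our Lemma V.1(i) is a spherical relative of Kallenberg's theorems on predictable transformations [10]. We also use two ideas of Marton [11]: coupling one coordinate at a time, and obtaining tail bounds by conditioning on the bad event.

## II. Preliminaries

Throughout, $m\ge10$, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes absolute constants that may change from line to line. We write $z_{<i}=(z_1,\dots,z_{i-1})$. The vectors $u,u'$ are uniform on the unit sphere of $\mathbb R^m$, and independent of each other and of everything else.

### A. Noise models and invariant statistics

**Definition II.1.** The noise is *fair at level $\sigma$* if, for every $i$,
$$\mathbb E[z_i\mid A,z_{<i}]=0\quad\text{and}\quad|z_i|\le\sigma .$$
It is *delayed at level $\sigma$* if $\|z\|\le\sigma\sqrt m$ and each $z_i$ is a function of the rows $a_1,\dots,a_{i-1}$ and of a random seed independent of $A$.

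**Definition II.2.** An *invariant statistic* is a measurable real function $\Psi(A,z)$ that is 1-Lipschitz in $z$ and satisfies $\Psi(UA,Uz)=\Psi(A,z)$ for all orthogonal $U$.

We write $\bar\Psi(A,r)=\mathbb E_u\Psi(A,ru)$. Likewise, $\bar\psi(r)=\mathbb E_u\psi(ru)$ for a 1-Lipschitz $\psi:\mathbb R^m\to\mathbb R$. Both averages are 1-Lipschitz in $r$.

### B. Comparison, transport and concentration

**Lemma II.1** (Gordon's inequality, in the form of [12]). Let $G\in\mathbb R^{m\times n}$, $g\in\mathbb R^m$ and $h\in\mathbb R^n$ have independent standard normal entries. Let $w$ and $b$ range over compact sets, and let $\phi(w,b)$ be continuous. For every $c$,
$$\mathbb P\Big(\min_w\max_b\{b^TGw+\phi\}<c\Big)\le2\,\mathbb P\Big(\min_w\max_b\{\|w\|g^Tb-\|b\|h^Tw+\phi\}\le c\Big).$$

**Lemma II.2** ([13], [14]). Let $q'$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge3$.

1. If the law of $q$ has relative entropy $K$ with respect to that of $q'$, there is a coupling with $\mathbb E\|q-q'\|^2\le2K/(d-2)$.
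2. If $\psi$ is 1-Lipschitz, then $\mathbb Ee^{s(\psi(q')-\mathbb E\psi(q'))}\le e^{s^2/(2(d-2))}$ for all real $s$.

A *$k$-frame* of a subspace $V$ is a matrix with $k$ orthonormal columns in $V$. The relative entropy of a random frame is taken with respect to the uniform (Haar) law. We use Gaussian concentration and the standard properties of relative entropy: convexity, data processing, the chain rule and Pinsker's inequality. In particular:

> **(E)** Conditioning on a variable with at most $N$ values raises a relative entropy by at most $\log N$ on average.

## III. Result

**Theorem III.1.** Let $z$ be fair or delayed at level $\sigma$, and let $t\ge0$. For $z\neq0$ put
$$\tau=C\,\frac{\sigma\sqrt m}{\|z\|}\big(t+\sqrt{\log m}\big),\qquad D=\sqrt\delta+\delta^{1/4}\sqrt\tau+\tau .$$
With probability at least $1-e^{-t^2}$, the following holds: if $z\ne0$ and $D<\sqrt m$, then every minimizer of (1) satisfies
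$$\|\hat x-x_0\|\le\|z\|\frac{D}{\sqrt{m-D^2}}.\tag{3}$$

**Theorem III.2.** Let $\Psi$ be an invariant statistic, and put $\Xi=|\Psi(A,z)-\bar\Psi(A,\|z\|)|$.

**(a)** If $z$ is fair or delayed at level $\sigma$, then for all $t\ge0$,
$$\mathbb P\Big(\Xi>C\sigma\big(t+\sqrt{\log m}\big)\Big)\le e^{-t^2}.$$

**(b)** If $z$ is delayed and $\|z\|=r$ is constant, then $(A^TA,A^Tz)$ has exactly the law it has for a fixed noise vector of norm $r$.

**(c)** If $\|z\|\le1$ and each $z_i$ is symmetric given $(A,z_{<i})$, then $\Xi\le C\sqrt{\log\log m/\log m}$ with probability at least $1-1/m$.

Theorem III.2 uses only that $UA$ has the law of $A$ for every orthogonal $U$. It therefore also covers i.i.d. centered Gaussian rows with any covariance.

### A. Interpretation

The ratio $\sigma\sqrt m/\|z\|$ compares the allowed amplitude with the root mean square amplitude actually used. Suppose it is bounded and $\log m\ll\delta\le(1-\epsilon)m$. Then (3) reads
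$$\|\hat x-x_0\|\le(1+o(1))\,\|z\|\sqrt{\frac{\delta}{m-\delta}}.\tag{4}$$
The constant cannot be lowered, since small independent noise attains it for a range of $\lambda$ [3].

Part (b) is exact. The cost in (1) is determined by $A^TA$, $A^Tz$ and $\|z\|$. Hence (2), and every other statement about the law of the minimizers for fixed noise, holds unchanged for delayed noise of fixed energy.

Parts (a) and (c) also transfer two-sided asymptotics. Suppose $f$ is bounded below, and let $\Psi_{\mathcal S}$ be the infimum of (1) over a set $\mathcal S$. This is an invariant statistic. If $\|z\|\to r$ in probability and the bound on $\Xi$ tends to zero, then
$$\Psi_{\mathcal S}(A,z)-\Psi_{\mathcal S}(A,\tilde z)\to0\quad\text{in probability}$$
for every $\tilde z$ independent of $A$ with $\|\tilde z\|\to r$. So any set that is excluded by a gap in the optimal cost, which is the method of [4], is excluded for $z$ too.

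Boundedness in part (a) can be replaced by a Lindeberg condition. Truncating martingale differences at $\sigma/2$ and recentering them gives fair noise at level $\sigma$. This moves $z$ by at most $\sum_i\mathbb E[z_i^2\mathbf 1_{|z_i|>\sigma/2}]$ in mean square, and $\Xi$ is 2-Lipschitz in $z$.

### B. Application to jamming and quantization

*1) Jamming.* Let the sensor record $\varepsilon_ia_i^Tx_0+\zeta_i$, where the $\varepsilon_i$ are independent uniform signs shared with the decoder. The jammer chooses $\zeta_i$ knowing $A$, $x_0$, $f$ and $\varepsilon_{<i}$. After multiplying by $\varepsilon_i$, the decoder faces the noise $z_i=\varepsilon_i\zeta_i$. Under a peak constraint $|\zeta_i|\le\sigma$ this noise is fair, so (3) holds. Under the energy constraint $\|\zeta\|=1$ alone, part (c) still gives (4) when $\delta/m$ has a limit in $(0,1)$; see Section IV.

*2) Quantization.* Round $a_i^Tx_0$ randomly and without bias to a grid of step at most $\sigma$. The step and offset may depend on $A$ and on all earlier outputs. The rounding error is fair, so (3) applies with the error energy actually incurred.

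### C. Limits of the hypotheses

Take $f=\|\cdot\|_1$, a $k$-sparse $x_0$, $\lambda=\sqrt{2\log n}$ and $m\gg k\log n$. Then $\delta/m\to0$ at every $(k+1)$-sparse signal [1].

*1) The delay cannot be zero.* Let $z=\pm Ae_j$, so that $z_i$ depends only on the current row. Then $y=A(x_0\pm e_j)$. By (2) with zero noise, $\hat x=x_0\pm e_j$ with high probability. The error is $1\approx\|z\|$.

*2) Being white given $A$ is not enough.* With probability $1/2$, use the noise above with a uniform sign and index. Otherwise draw $z$ from $\mathcal N\big(0,(2\|A\|_{\rm op}^2I-AA^T)/n\big)$. Given $A$, this noise has mean zero and covariance proportional to $I$. Yet the error is about $\|z\|$ with probability at least $1/2-o(1)$.

*3) Part (a) is optimal up to $\sqrt{\log m}$.* For i.i.d. entries $\pm\sigma$, the statistic $z^TAe_1/\|Ae_1\|$ has standard deviation $\sigma$.

### D. Comparison to related work

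Given $A$, fair noise is sub-Gaussian. Talagrand's comparison theorem [15] therefore bounds suprema of linear forms in $z$ by their Gaussian counterparts. That comparison is one-sided, loses a constant factor, and charges $\sigma\sqrt m$ in place of $\|z\|$. Theorem III.2(a) has none of these losses in its leading term.

Relative to (2), the bound (3) removes the factor 2 and has the sharp denominator. Its lower-order terms are larger: it requires $\sqrt m-\sqrt\delta>\delta^{1/4}\sqrt\tau+\tau$, and we have not computed $C$. The calculation that produces the leading term (Lemma IV.1) follows the method of [3], [4], [12]. The new ingredient is Theorem III.2.

## IV. Proof of Theorem III.1

Lemma IV.1 says that a typical noise vector is good together with all of its close neighbors. Theorem III.2 then places $z$ close to a typical vector. Put $D(\tau)=\sqrt\delta+7\delta^{1/4}\sqrt\tau+41\tau$.

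**Lemma IV.1.** Fix $r>0$ and $\tau\ge1$ with $D(\tau)<\sqrt m$. There is a subset $\mathcal K(A)$ of the sphere of radius $r$, with open graph and with $\mathcal K(UA)=U\mathcal K(A)$ for orthogonal $U$, such that:

1. Each fixed $v$ of norm $r$ lies in $\mathcal K(A)$ with probability at least $1-Ce^{-\tau^2/2}$.
2. If $v\in\mathcal K(A)$, $\|z-v\|\le\tau r/\sqrt m$ and $\big|\|z\|-r\big|\le r/m$, then every minimizer of (1) has error at most $rD(\tau)/\sqrt{m-D(\tau)^2}$.

Assume the lemma, and let $s=t+\sqrt{\log m}$. If $\|z\|<\sigma$, the condition $D<\sqrt m$ fails and there is nothing to prove.

Consider the radii $r_j=\sigma(1+j/m)\le\sigma\sqrt m$ with $j\ge0$. There are at most $m^2$ of them. For a large constant $C_1$, put $\tau_j=C_1s\sigma\sqrt m/r_j\ge C_1s$. Whenever $D(\tau_j)<\sqrt m$, let $\mathcal K_j$ be the set of the lemma. Then $\Psi_j(A,z)=\mathrm{dist}(z,\mathcal K_j(A))$, taken to be zero if the set is empty, is an invariant statistic.

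By Markov's inequality and a union bound, with probability at least $1-\frac12e^{-t^2}$ every $\mathcal K_j(A)$ covers half of its sphere. On this event, Lemma II.2(2) gives $\bar\Psi_j(A,r_j)\le Cr_j/\sqrt m\le C\sigma$. By Theorem III.2(a) and a union bound, with probability at least $1-\frac12e^{-t^2}$,
$$\Psi_j(A,z)\le\bar\Psi_j(A,\|z\|)+C\sigma s\quad\text{for all }j.$$

Choose $j$ with $r_j\le\|z\|<r_j+\sigma/m$. Then $\tau_j\le2C_1s\sigma\sqrt m/\|z\|$, so $D(\tau_j)\le D$ if the constant in the theorem is large. On the two events above,
$$\Psi_j(A,z)\le C\sigma s<C_1\sigma s=\tau_jr_j/\sqrt m .$$
Item 2 of the lemma gives (3). ∎

If $\|z\|=1$ and $z$ is as in part (c), the same argument works with the single radius $1$ and $\tau=C\sqrt{m\log\log m/\log m}$. This proves the claim made in Section III-B.

### A. Proof of Lemma IV.1

Let $G=\sqrt mA$ and $F(w)=\lambda(f(x_0+w)-f(x_0))$. The error vector minimizes
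$$J(w)=\|Gw-\sqrt m z\|+F(w).$$
Replacing $F$ by $F(r\,\cdot)/r$ leaves $\partial F(0)=\lambda\partial f(x_0)$ unchanged, so we may take $r=1$. Write $D=D(\tau)$ and $R=D/\sqrt{m-D^2}\ge\tau/\sqrt m$. Split each $b\in\mathbb R^m$ into its coordinate $b_1$ along $v$ and its orthogonal part $b_\perp$.

For $z$ as in item 2, $\|z_\perp\|\le\tau/\sqrt m$ and $|z_1-1|=\frac12\big|\|z\|^2-1-\|z-v\|^2\big|\le2\tau^2/m$. Hence, for $\|b\|\le1$,
$$\sqrt m\,|b^Tz-b_1|\le\tau\|b_\perp\|+2\tau R.\tag{5}$$
Define
$$L^-=\min_{\|w\|=R}\max_{\|b\|\le1}\{-b^TGw+\sqrt mb_1-\tau\|b_\perp\|+F(w)\},$$
$$L^+=\max_{\|b\|\le1}\min_{\|w\|\le R}\{-b^TGw+\sqrt mb_1+\tau\|b_\perp\|+F(w)\},$$
and let $\mathcal K(A)=\{v:L^->L^++4\tau R\}$. By (5) and the minimax theorem,
$$\min_{\|w\|=R}J\ge L^--2\tau R,\qquad\min_{\|w\|\le R}J\le L^++2\tau R.$$
For $v\in\mathcal K(A)$ the first minimum exceeds the second. Since $J$ is convex, item 2 follows.

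For item 1, apply Lemma II.1 to $L^-$. Apply it also to $-L^+$ with the roles of $w$ and $b$ exchanged, and then use $\max\min\le\min\max$. After maximizing over $b$, the two auxiliary costs at $\|w\|=\alpha\le R$ are $(N_\pm-h^Tw)_++F(w)$, where
$$N_\pm^2=(\sqrt m+\alpha g_1)^2+(\alpha\|g_\perp\|\pm\tau)_+^2 .$$

Put $\varphi(\alpha)=\sqrt{m(1+\alpha^2)}$. Outside an event of probability $Ce^{-\tau^2/2}$, we have $|g_1|\le\tau$ and $\big|\|g_\perp\|-\sqrt m\big|\le3\tau$. The map $x\mapsto\sqrt{m+x_+^2}$ has slope at most $x_+/\sqrt m$, so
$$|N_\pm-\varphi(\alpha)|\le4\tau\alpha+\tau(\alpha+\tau/\sqrt m)\le6\tau R.$$

Let $M(w)=(\varphi(\|w\|)-h^Tw)_++F(w)$. Let $M_S$ and $M_B$ be its minima over the sphere and the ball of radius $R$. Both are $R$-Lipschitz in $h$. By Gaussian concentration, with probability at least $1-Ce^{-\tau^2/2}$,
$$L^-\ge\mathbb EM_S-8\tau R,\qquad L^+\le\mathbb EM_B+8\tau R.$$
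It remains to show that $\mathbb EM_S-\mathbb EM_B>20\tau R$.

Let $R_0=\sqrt{\delta/(m-\delta)}<R$ and $d=\mathrm{dist}(h,\partial F(0))$. Fix a unit vector $\omega$ and put $c=h^T\omega$. Convexity gives $F(R\omega)-F(R_0\omega)\ge(R-R_0)(c-d)$. Therefore
$$\begin{aligned}M(R\omega)-M(R_0\omega)&\ge\max\{\varphi(R),cR\}-\max\{\varphi(R_0),cR_0\}-d(R-R_0)\\&\ge\varphi(R)-\varphi(R_0)-d(R-R_0).\end{aligned}$$
The last step uses that $cR_0>\varphi(R_0)$ forces $c>\sqrt m\ge\varphi'$.

Write $R=\tan\theta$ and $R_0=\tan\theta_0$. Since $\mathbb Ed\le\sqrt\delta=\sqrt m\sin\theta_0$,
$$\mathbb EM_S-\mathbb EM_B\ge\sqrt m\,\frac{1-\cos(\theta-\theta_0)}{\cos\theta}\ge\sqrt m\,\frac{(\sin\theta-\sin\theta_0)^2}{2\cos\theta}=R\,\frac{(D-\sqrt\delta)^2}{2D}.$$
Our choice of $D$ satisfies $(D-\sqrt\delta)^2>40\tau D$, which completes the proof. ∎

## V. Proof of Theorem III.2

Let $U$ be a Haar orthogonal matrix independent of $A$, $z$ and the seed, and put $B=UA$. Then $U$, $B$ and the seed are independent. Condition on $B$ and set $\psi=\Psi(B,\cdot)$, so that
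$$\Xi=|\psi(Uz)-\bar\psi(\|z\|)|.$$
We must show that $Uz$ is nearly isotropic, although $z$ depends on $U$. For parts (a) and (b), rescale so that $\sigma=1$.

Call a random frame $Q=[q_1,\dots,q_k]$ of $V\subseteq\mathbb R^m$ *fresh* for $z\in\mathbb R^k$ if there is a filtration $(\mathcal H_i)$ such that:

- $z_{\le i}$ and $q_{<i}$ are $\mathcal H_i$-measurable;
- given $\mathcal H_i$, the vector $q_i$ is uniform on the unit sphere of $V_i=V\cap\{q_1,\dots,q_{i-1}\}^\perp$.

**Lemma V.1.** Let $Q$ be fresh for $z$.

(i) If $\|z\|=r$ is constant, then $Qz$ is uniform on the sphere of radius $r$ in $V$.

(ii) If $\|z\|^2\le m$, $\dim V\ge m-1$ and $\psi$ is 1-Lipschitz, then $|\psi(Qz)-\bar\psi(\|z\|)|\le C(t+\sqrt{\log m})$ with probability at least $1-e^{-t^2}$.

**Lemma V.2.** Let $U$ be a random orthogonal matrix of relative entropy at most $K$. Suppose $|z_i|\le1$ and $\mathbb E[z_i\mid U,z_{<i}]=0$ for all $i$. Then, for every 1-Lipschitz $\psi$,
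$$\mathbb E|\psi(Uz)-\bar\psi(\|z\|)|\le C\sqrt{\log m+K/m}.$$

We first deduce the theorem from these lemmas.

*Delayed noise.* The row $a_i$ equals $B^T$ times the $i$th column of $U$. So, given $B$ and the seed, $U$ is fresh for $z$, and Lemma V.1(ii) gives (a). Since $(A^TA,A^Tz)=(B^TB,B^TUz)$, Lemma V.1(i) gives (b).

*Fair noise.* Given $B$, we have $\mathbb E[z_i\mid U,z_{<i}]=0$. Suppose $\mathbb P(\Xi>s)=e^{-L}>0$, and let $\mathbb P'$ be the law conditioned on this event. Its relative entropy with respect to $\mathbb P$ is $L$.

Put $\mu_i=\mathbb E'[z_i\mid U,z_{<i}]$. By the chain rule and Pinsker's inequality, $\mathbb E'\|\mu\|^2\le2L$, and $U$ has relative entropy at most $L$ under $\mathbb P'$. Lemma V.2 applies under $\mathbb P'$ to $(z-\mu)/2$ and $\psi(2\,\cdot)/2$. As $\Xi$ is 2-Lipschitz in $z$,
$$s\le\mathbb E'\Xi\le C\sqrt{\log m+L/m}+2\sqrt{2L}\le C\big(\sqrt{\log m}+\sqrt L\big).$$
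This is (a).

*Part (c).* We return to the unconditioned model. Since $\Xi\le2$, we may assume $m$ is large. Let
$$\Lambda=\{j/m:j\in\mathbb Z,\ |j|\le m\},\qquad\sigma_j=(\log m)^{-j},\qquad N=\Big\lfloor\frac{\log m}{4\log\log m}\Big\rfloor .$$
Fix $0\le j<N$, a set $S$ of at most $\sigma_j^{-2}\le\sqrt m$ indices, and $p\in\Lambda^m$ supported on $S$ with $\|p\|\le1$. There are at most $\exp(C\sigma_j^{-2}\log m)$ such pairs $(S,p)$.

Let $v$ vanish on $S$ and have entries $z_i\mathbf 1_{|z_i|\le\sigma_{j+1}}$ elsewhere. Condition on the rows in $S$. For the remaining rows, $v$ is fair by symmetry, and $\Psi(A,p+\cdot)$ is an invariant statistic. Call its spherical mean $\bar\Psi_{S,p}(r)$. By (a) and a union bound, with probability at least $1-1/(2m)$, for all $(j,S,p)$,
$$|\Psi(A,p+v)-\bar\Psi_{S,p}(\|v\|)|\le C\sigma_{j+1}\sigma_j^{-1}\sqrt{\log m}=C/\sqrt{\log m}.$$

For a fixed $x$ with $\|x\|\le2$, the variable $\Psi(A,x)-\bar\Psi(A,\|x\|)$ is centered and sub-Gaussian with variance proxy $C/m$, by invariance and Lemma II.2(2). By Jensen's inequality, so is
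$$\bar\Psi_{S,p}(r)-\bar\Psi\big(A,\sqrt{\|p\|^2+r^2}\big).$$
With probability at least $1-1/(2m)$, these differences are all at most $Cm^{-1/4}\sqrt{\log m}$ in absolute value. This holds first for $r\in\Lambda\cap[0,1]$ by a union bound, and then for all $r\in[0,1]$ by the Lipschitz property.

Finally, for some $j<N$ the entries of $z$ with magnitude in $(\sigma_{j+1},\sigma_j]$ have energy at most $1/N$. Take $S=\{i:|z_i|>\sigma_j\}$, and obtain $p$ by rounding those entries toward zero. Then $\|z-p-v\|\le N^{-1/2}+m^{-1/2}$, and (c) follows. ∎

### A. Proof of Lemma V.1

(i) Put $r_i^2=r^2-\sum_{j<i}z_j^2$. We claim that, given $\mathcal H_i$, the sum $Y_i=\sum_{j\ge i}z_jq_j$ is uniform on the sphere of radius $r_i$ in $V_i$. This is clear for $i=k$.

Assume it for $i+1$. Given $\mathcal H_i$, the numbers $z_i$ and $r_{i+1}$ are known and $q_i$ is uniform in $V_i$. Given also $q_i$, the vector $Y_{i+1}$ is uniform on the sphere of radius $r_{i+1}$ in $V_i\cap q_i^\perp$. So the conditional law of $Y_i=z_iq_i+Y_{i+1}$ is invariant under the orthogonal group of $V_i$, which proves the claim.

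(ii) For $j=1,\dots,m$, define $z^{(j)}$ as follows. Copy $z$ up to the first index $i$ such that $\sum_{l\le i}z_l^2>j$ or $i=k$. At that index, use the value with the sign of $z_i$ that brings the energy to exactly $j$ (positive if $z_i=0$). Use zeros afterwards.

The frame is fresh for $z^{(j)}$, so $Qz^{(j)}$ is uniform on a sphere of $V$. Its $\psi$-mean is within $\sqrt2$ of $\bar\psi(\sqrt j)$, because $u$ and its normalized projection on $V$ are at mean square distance at most $2/m$. For $j=\max\{1,\lceil\|z\|^2\rceil\}$ we have $\|z-z^{(j)}\|\le1$. Lemma II.2(2) and a union bound over $j$ finish the proof. ∎

### B. Proof of Lemma V.2

The next lemma is the core of the argument. It says that half of a basis can be made fresh while hardly moving the sum.

**Lemma V.3.** Let $\dim V\ge m-1$ and $k\le(m+1)/2$. Let $Q$ be a random $k$-frame of $V$ with relative entropy $K$, and let $z\in\Lambda^k$ satisfy $\mathbb E[z_i\mid Q,z_{<i}]=0$. Then $(Q,z)$ can be coupled with a frame $Q'$ of $V$ that is fresh for $z$ and satisfies
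$$\mathbb E\|Qz-Q'z\|^2\le C(\log m+K/m).$$

Combining this with Lemma V.1(ii) and a union bound gives, for any $m+1$ functions $\psi_l$ that are 1-Lipschitz,
$$\mathbb E\max_l|\psi_l(Qz)-\bar\psi_l(\|z\|)|\le C\sqrt{\log m+K/m}.\tag{6}$$

To prove Lemma V.2, round the entries of $z$ to neighboring points of $\Lambda$, independently and without bias. This preserves the hypotheses and moves $z$ by at most $1$. Split $z=(z',z'')$ and $U=[Q_1,Q_2]$ into halves of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Put $x=Q_1z'$ and $\psi_s(x)=\mathbb E_u\psi(x+su)$.

*Second half.* Condition on $(z',x)$, but not on $Q_1$. Then $Q_2$ is a frame of $x^\perp$, and the entries of $z''$ are still martingale differences given $Q_2$. By (E), the relative entropy of $U$ given $z'$ is at most $K+m\log(2m+1)$ on average.

For a fixed vector $\zeta$ and a Haar matrix, $Q_2$ given $Q_1\zeta$ is a uniform frame of $(Q_1\zeta)^\perp$. So, by data processing and the chain rule, the same average bound holds for the relative entropy of $Q_2$ given $(z',x)$. Apply (6) conditionally to $\psi(x+\cdot)$ and use Jensen's inequality:
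$$\mathbb E|\psi(Uz)-\psi_{\|z''\|}(x)|\le C\sqrt{\log m+K/m}.$$

*First half.* The function $\psi_s(x)$ is 1-Lipschitz in $x$ and in $s$. Apply (6) to $(Q_1,z')$ and $\psi_0,\dots,\psi_m$, and round $\|z''\|$ to an integer:
$$\mathbb E|\psi_{\|z''\|}(x)-\bar\psi_{\|z''\|}(\|z'\|)|\le C\sqrt{\log m+K/m}.$$

*Recombination.* By rotation invariance, $\bar\psi_s(r)=\mathbb E\bar\psi(\|ru'+su\|)$. Moreover,
$$\Big|\|ru'+su\|-\sqrt{r^2+s^2}\Big|\le\sqrt{r^2+s^2}\,|u^Tu'|,$$
and the right side has mean at most $1$ when $r^2+s^2\le m$. Thus $\bar\psi_{\|z''\|}(\|z'\|)$ is within $1$ of $\bar\psi(\|z\|)$. Adding the three estimates proves the lemma. ∎

### C. Proof of Lemma V.3

We need two properties at once: $q_i'$ must be uniform given $z_i$, and $z_i$ must remain centered given $q_i'$.

*Step 1: Separating choice from chance.* Every centered law $\nu$ on $\Lambda$ is a mixture of centered laws with at most two atoms. Give weight $\nu(0)$ to the point mass at zero. For $a<0<b$, give the centered law on $\{a,b\}$ the weight
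$$\frac{(b-a)\nu(a)\nu(b)}{\sum_{c>0}c\,\nu(c)}.$$
We may therefore generate $z_i$ in two stages. First a label $\ell_i$, naming such a law, is drawn with probabilities depending on $(Q,z_{<i})$. Then $z_i$ is drawn from the law $\ell_i$, using new randomness. The pair $(\ell,z)$ takes at most $(2m+1)^{3k}$ values.

*Step 2: The information available.* Let $\mathcal G_i$ be generated by $(q_{<i},z_{<i},\ell_{\le i})$. Let $K_i$ be the relative entropy of $q_i$ given $\mathcal G_i$, with respect to the uniform law on the unit sphere of $V_i$. By convexity, conditioning further on all of $(\ell,z)$ can only increase $\mathbb EK_i$. The chain rule and (E) then give
$$\sum_i\mathbb EK_i\le K+3k\log(2m+1).\tag{7}$$

*Step 3: The new frame.* Take i.i.d. uniform seeds $\xi_i$ independent of $(Q,\ell,z)$. Note that $\dim V_i-2\ge m/4$. By Lemma II.2(1), there is a function $\tilde q_i$ of $(\mathcal G_i,q_i,\xi_i)$ that is uniform on the unit sphere of $V_i$ given $(\mathcal G_i,\xi_{<i})$ and satisfies
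$$\mathbb E\epsilon_i^2\le\frac8m\mathbb EK_i,\qquad\text{where }\epsilon_i=\|q_i-\tilde q_i\|.\tag{8}$$
Here we use that optimal couplings can be selected measurably [16, Cor. 5.22].

Let $P_i$ be a rotation in a plane of $V_i$ that takes $q_i$ to $\tilde q_i$. Put
$$T_0=I,\qquad T_i=T_{i-1}P_i,\qquad q_i'=T_iq_i=T_{i-1}\tilde q_i .$$
For $j>i$, the rotation $P_j$ fixes $q_i$. Hence $Q'=T_kQ$ is a frame, and $T_{i-1}$ maps $V_i$ onto $V\cap\{q'_1,\dots,q'_{i-1}\}^\perp$.

The matrix $T_{i-1}$ is determined by $(\mathcal G_i,\xi_{<i})$. Given these, $q_i'$ is therefore uniform on the unit sphere of that subspace. Given $(Q,\xi,\ell_{\le i},z_{<i})$, the law of $z_i$ depends only on $\ell_i$, which is $\mathcal G_i$-measurable. So conditioning also on $z_i$ leaves the law of $q_i'$ unchanged. Thus $Q'$ is fresh for $z$, with $\mathcal H_i$ generated by $(\mathcal G_i,\xi_{<i},z_i)$.

*Step 4: The rotations add in squares.* Let $\epsilon^2=\sum_i\epsilon_i^2$ and $\Delta_i=T_{i-1}(P_i-I)$. Then $T_k-I=\sum_i\Delta_i$ and $\|\Delta_i\|_{\rm op}=\epsilon_i$. Decompose
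$$\Delta_i=\Delta_iq_iq_i^T+q_i'q_i'^T\Delta_i(I-q_iq_i^T)+E_i,$$
where
$$E_i=T_{i-1}(I-\tilde q_i\tilde q_i^T)(P_i-I)(I-q_iq_i^T).$$
The $q_i$ are orthonormal, so the first terms sum to a matrix of Frobenius norm at most $\epsilon$. The $q_i'$ are orthonormal, so the same holds for the second terms.

If $P_i$ has angle $\vartheta_i$, then $E_i$ has rank at most one and norm $1-\cos\vartheta_i=\epsilon_i^2/2$. Take the trace inner product of the summed decomposition with $T_k-I$, whose operator norm is at most $2$:
$$\|T_k-I\|_F^2\le2\epsilon\|T_k-I\|_F+\epsilon^2 .$$
It follows that
$$\|Q-Q'\|_F^2\le\|T_k-I\|_F^2\le(1+\sqrt2)^2\epsilon^2\le6\epsilon^2.\tag{9}$$

*Step 5: The errors are orthogonal.* Given $(Q,\xi,\ell_{\le i},z_{<i})$, the vectors $q_1',\dots,q_i'$ are known and $z_i$ is centered. So the terms $z_i(q_i-q_i')$ are orthogonal in $L^2$. Using $|z_i|\le1$ and then (7)–(9),
$$\mathbb E\|Qz-Q'z\|^2=\sum_i\mathbb E\big[z_i^2\|q_i-q_i'\|^2\big]\le\frac{48}{m}\big(K+3k\log(2m+1)\big).$$
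This proves the lemma. ∎

## VI. Future directions

Three questions remain open: a) whether the factor $\sqrt{\log m}$ in Theorem III.2(a) is needed, b) whether part (c) holds at a polynomial rate, and c) what the exact worst-case error is, for a given regularizer, when the jammer sees the current row but not the later ones.

## References

[1] C. Thrampoulidis, S. Oymak, B. Hassibi, "Simple error bounds for regularized noisy linear inverse problems," arXiv:1401.6578.

[2] S. Oymak, C. Thrampoulidis, B. Hassibi, "Simple bounds for noisy linear inverse problems with exact side information," arXiv:1312.0641.

[3] S. Oymak, C. Thrampoulidis, B. Hassibi, "The squared-error of generalized LASSO: a precise analysis," arXiv:1311.0830.

[4] C. Thrampoulidis, E. Abbasi, B. Hassibi, "Precise error analysis of regularized M-estimators in high dimensions," arXiv:1601.06233.

[5] C. Thrampoulidis, E. Abbasi, B. Hassibi, "LASSO with non-linear measurements is equivalent to one with linear measurements," *NIPS*, 2015.

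[6] Y. Plan, R. Vershynin, "The generalized Lasso with non-linear observations," *IEEE Trans. Inf. Theory*, 2016.

[7] A. Belloni, V. Chernozhukov, L. Wang, "Pivotal estimation via square-root Lasso in nonparametric regression," *Ann. Statist.*, 2014.

[8] S. Mendelson, "Upper bounds on product and multiplier empirical processes," *Stochastic Process. Appl.*, 2016.

[9] B. K. Dey, S. Jaggi, M. Langberg, A. D. Sarwate, "A bit of delay is sufficient and stochastic encoding is necessary to overcome online adversarial erasures," *ISIT*, 2016.

[10] O. Kallenberg, *Probabilistic Symmetries and Invariance Principles*, Springer, 2005.

[11] K. Marton, "Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration," *Ann. Probab.*, 1996.

[12] C. Thrampoulidis, S. Oymak, B. Hassibi, "The Gaussian min-max theorem in the presence of convexity," arXiv:1408.4837.

[13] F. Otto, C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, 2000.

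[14] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[15] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[16] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
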